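# The limits of least squares variance estimation on clustered designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong and Wang (2005) estimate the error variance in nonparametric regression by regressing squared differences of responses on squared distances of covariates. We determine how well such methods can perform uniformly over fixed designs in $[0,1]^d$, $d\le 7$, when ties are allowed. For Lipschitz means and errors with a finite fourth moment, a new bandwidth gives their estimator mean squared error $O(n^{-8/(8+d)})$ on every design. We construct designs on which no estimator that weights squared differences by their lag improves this rate over means with bounded second derivatives, even if the weights are tailored to the design. For $d\le4$, no fixed number of further derivatives helps. On an interval with normal errors, the lower bound $n^{-8/9}$ extends to every function of the empirical variogram up to any fixed distance below one half. Estimators that also use the locations of the pairs attain the rate $n^{-1}$ in all these cases.

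*Some key words:* Bandwidth; Clustered design; Difference-based estimator; Minimax lower bound; Residual variance; Variogram.

## 1. Introduction

Suppose that we observe

$$y_i=g(x_i)+\epsilon_i,\qquad 1\le i\le n, \tag{1}$$

where the design points $x_i\in[0,1]^d$ are fixed and may coincide. The errors are independent copies of a variable $\epsilon$ with mean zero, variance $\sigma^2$ and $0<\mathrm{var}(\epsilon^2)<\infty$. The target is $\sigma^2$, and the function $g$ is a nuisance parameter.

Let $s_{ij}=(y_i-y_j)^2/2$ and $d_{ij}=\|x_i-x_j\|^2$. Tong and Wang (2005) fit a straight line to the points $(d_{ij},s_{ij})$ with $d_{ij}\le M$ and take its intercept $\hat\sigma^2(M)$ as the estimate. For equally spaced points on an interval, a mean with bounded second derivative and a suitable $M$, they showed that the mean squared error (MSE) is $n^{-1}\mathrm{var}(\epsilon^2)+O(n^{-3/2})$. Tong, Ma and Wang (2013) proved asymptotic normality and efficiency for that design. Dai, Ma, Tong and Zhu (2015) studied repeated measurements, and Dai, Tong and Zhu (2017) combined the regression with higher order differences.

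A main attraction of the method is that it needs only distances. Tong and Wang therefore recommended it for multivariate designs and for designs with clusters, ties or gaps, on numerical evidence. We ask what can be guaranteed on such designs, and whether another bandwidth, norm, weighting or regression curve could guarantee more.

The known minimax lower bounds do not answer this question. They concern unrestricted estimators, and exceed order $n^{-1}$ only when $g$ has fewer than $d/4$ derivatives (Wang, Brown, Cai and Levine 2008, Cai, Levine and Wang 2009, Shen, Gao, Witten and Han 2020, Aronow and Lopatto 2026). The closest results that we know concern particular estimators. Munk, Bissantz, Wagner and Freitag (2005) showed how the bias of difference schemes on a grid grows with the dimension. Dobriban, Mukherjee, Robins and Wang (2026, Proposition B.4) found the rate $n^{-8/(d+4)}$ for an average over close pairs under a random design with $d>4$. Neither result excludes a bias correction by signed weights, which is the purpose of the least squares step.

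We show that, for $d\le7$ and means with bounded second derivatives, the best worst-case MSE among estimators that weight $s_{ij}$ by a function of $x_i-x_j$ has exact order

$$n^{-8/(8+d)}. \tag{2}$$

The Tong–Wang estimator attains (2). Its worst-case rate thus cannot be improved within this class, and falls short of $n^{-1}$ even in one dimension.

Section 2 gives the upper bound, and a lower bound on the interval that allows nonlinear estimators. Section 3 makes comparisons with other methods. Section 4 gives the lower bound (2), and Section 5 lists what remains open. The proofs are in the appendices.

## 2. Main results

### 2·1. *Motivation*

An informal calculation suggests the exponent. Take $K$ equally spaced sites in $[0,1]$ with about $n/K$ observations each, and add a cluster of $n/K^{1/2}$ observations. The cluster holds a vanishing fraction of the data but a fixed fraction of the close pairs. An average over close pairs therefore has variance of order $K^{1/2}/n$. Pairs from neighbouring sites contribute a squared bias of order $K^{-4}$. At $K=n^{2/9}$ both terms equal $n^{-8/9}$.

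The inflation of the variance already occurs for a simple design without ties.

**Proposition 1.** *Let $d=1$, $x_i=(i/n)^2$ and $g=0$. If $M\to0$ and $n^2M\to\infty$, then for some $c>0$ and all large $n$,*
$$\mathrm{var}\{\hat\sigma^2(M)\}\ge c\,n^{-1}M^{-1/4}(\log M)^{-2}.$$

One might hope to escape by enlarging $M$ and extrapolating the bias away. To exclude this we shape the cluster so that its share of the pairs $t$ sites apart decays like $t^{-2}$. A linear trend on the cluster contributes in proportion to $t^2$ to each such pair. The two factors cancel, and a smooth trend then has the same effect at every nonzero lag. It looks like additional error variance.

### 2·2. *Methodology*

Let $N$ be the number of pairs $i<j$ with $d_{ij}\le M$. Let $\bar d$ and $v$ be the mean and variance of $d_{ij}$ over these retained pairs. The least squares intercept is

$$\hat\sigma^2(M)=\frac1N\sum_{i<j:\,d_{ij}\le M}b_{ij}s_{ij},\qquad b_{ij}=1-\frac{\bar d(d_{ij}-\bar d)}{v}. \tag{3}$$

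We put $b_{ij}=1$ if $v=0$.

We compare (3) with two classes of estimators. A *lag-weighted estimator* has the form

$$\hat\sigma^2_a=\sum_{i\ne j}a(x_i-x_j)\,s_{ij}, \tag{4}$$

where $a$ is any real function. It may depend on the whole design and on the error distribution, but not on the responses. The class contains (3) for every norm and bandwidth, its weighted and polynomial versions, and kernel-weighted averages of the $s_{ij}$.

For $d=1$, the *empirical variogram up to distance $r$* is the collection of sums

$$\sum_{i<j:\,|x_i-x_j|=t}(y_i-y_j)^2,\qquad 0\le t\le r. \tag{5}$$

Since the design is known, these are equivalent to the usual averages. The second class consists of all measurable functions of (5) and the design. It allows nonlinear curve fitting, truncation at zero, and bandwidths selected from the variogram.

Write $\|g\|_k$ for the largest supremum norm of the partial derivatives of $g$ of orders $0,\dots,k$, and let $\mathcal G_k=\{g\in C^k([0,1]^d):\|g\|_k\le1\}$.

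### 2·3. *Asymptotic results*

**Theorem 1.** *Let $d\le7$, fix a norm on $\mathbb R^d$, and take $M=n^{-4/(8+d)}$. There are constants $C$ and $n_0$ such that, for every design with $n\ge n_0$ points,*
$$\sup_{g\in\mathcal G_1}\mathrm{MSE}\{\hat\sigma^2(M)\}\le Cn^{-8/(8+d)}.$$
*The constants depend only on $d$, the norm and an upper bound for $E\epsilon^4$.*

On the interval, no other use of (5) with a fixed $r<1/2$ improves this rate.

**Theorem 2.** *Let $d=1$ and let the errors be normal. Fix $0<r<1/2$ and $k\ge1$. There are an infinitely differentiable $g_1\in\mathcal G_k$ and a constant $c>0$ with the following property. For every large $n$ there is a design with at least $n$ points on which every measurable function $T$ of (5) satisfies*
$$\max_{g\in\{0,g_1\}}\ \sup_{1\le\sigma^2\le2}E(T-\sigma^2)^2\ge cn^{-8/9}.$$

The function $g_1$ does not depend on $n$. The bound therefore holds even when the mean is known to be one of two fixed smooth functions. The information is lost when pairs from different locations are pooled.

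### 2·4. *Consequences for the bandwidth*

For unequally spaced points on $[0,1]$, two of the bandwidths suggested by Tong and Wang are $M=n^{-1}$ and $M=n^{-4/3}$. By Proposition 1, their variances can be at least of order $n^{-3/4}(\log n)^{-2}$ and $n^{-2/3}(\log n)^{-2}$, respectively. Theorem 1 uses the larger value $M=n^{-4/9}$.

This protection has no first order cost on the equally spaced design, where it corresponds to using about $m=n^{7/9}$ lags. For $g\in\mathcal G_2$, $m\to\infty$ and $m/n\to0$, Theorem 2 of Tong and Wang (2005) gives
$$\mathrm{MSE}=n^{-1}\mathrm{var}(\epsilon^2)+O\{(nm)^{-1}+mn^{-2}+m^6n^{-6}\},$$
and the remainder is $o(n^{-1})$ for this $m$.

## 3. Comparisons with other estimators

Our designs are not hard for all estimators. On an interval, order the points and use the estimator $\sum_i(y_{i+1}-y_i)^2/\{2(n-1)\}$ of Rice (1984). For $g\in\mathcal G_1$ its bias is at most $1/\{2(n-1)\}$. Its variance is $O(n^{-1})$, because each observation enters at most two terms. Its MSE is thus $O(n^{-1})$ on every design.

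For $d\le7$ and $g\in\mathcal G_2$, local linear residuals achieve the same rate; compare Spokoiny (2002). Divide the cube into $J\asymp n$ equal subcubes with $(d+1)J\le n/2$, and fit an affine function in each. Divide the total residual sum of squares by its degrees of freedom, which number at least $n/2$. On every design the bias is $O(n^{-4/d})$ and the variance is $O(n^{-1})$.

Both methods let the weight of a pair depend on its surroundings. The covariate-matched estimator of Müller, Schick and Wefelmeyer (2003) does so too, through an estimate of the design density, and is likewise outside the scope of our lower bounds.

## 4. Extension to higher dimensions and to all lags

For the class (4) we need neither normal errors nor a limit on the lags.

**Theorem 3.** *Let $k\ge2$ and $d\ge1$ be integers with $d(k-1)<4k$, and fix the error distribution. There is a constant $c>0$ such that, for every large $n$, some design in $[0,1]^d$ with at least $n$ points satisfies*
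$$\inf_a\ \sup_{g\in\mathcal G_k}\mathrm{MSE}(\hat\sigma^2_a)\ge cn^{-8/(8+d)}.$$

The condition holds for $k=2$ when $d\le7$, and for every $k$ when $d\le4$. Let $\mathcal X_n$ be the set of designs with at least $n$ points. Under this condition, Theorems 1 and 3 give

$$\sup_{\mathcal X_n}\ \inf_a\ \sup_{g\in\mathcal G_k}\mathrm{MSE}(\hat\sigma^2_a)\asymp n^{-8/(8+d)}. \tag{6}$$

In dimensions one, two and three the rates are $n^{-8/9}$, $n^{-4/5}$ and $n^{-8/11}$.

The weights in (4) may depend on the direction of the lag, so a single design serves for all norms. Tong and Wang asked how to choose the bandwidth and the relative scales of the covariates. For the worst-case rate, any fixed scaling with $M=n^{-4/(8+d)}$ is optimal, and no choice based on the design does better.

For $d>4$ we may also place the design of Theorem 3 on a four-dimensional face. This gives the lower bound $cn^{-2/3}$ for every $k$. Hence there is no dimension and no fixed smoothness for which the class (4) attains $n^{-1}$ uniformly over designs.

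## 5. Conclusion

Weighting pairs by their lag alone costs a power of $n$ on some clustered designs. In the range covered by (6), the straight-line fit of Tong and Wang already achieves the best possible worst-case rate among such weightings.

The designs in Theorems 2 and 3 have ties and depend on $n$. We have not determined the best rate over designs with distinct points, the sharp rate when $d(k-1)\ge4k$, or whether Theorem 2 holds for $r\ge1/2$.

## Appendix 1

### *Proofs of Proposition 1 and Theorem 1*

Below, $c$ and $C$ denote positive constants that may change from line to line. For a symmetric matrix $\mathbf D$ we use the standard identity

$$\mathrm{var}(\boldsymbol\epsilon^T\mathbf D\boldsymbol\epsilon)=\mathrm{var}(\epsilon^2)\sum_iD_{ii}^2+2\sigma^4\sum_{i\ne j}D_{ij}^2. \tag{7}$$

**1. Proof of Proposition 1.** Put $r=M^{1/2}$, so that $r\to0$ and $nr\to\infty$. For $t=sr$ with $s\in(0,1]$ fixed, the number of pairs at distance at most $t$ is
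$$\sum_{i=1}^n\left[\min\{n,\lfloor(i^2+n^2t)^{1/2}\rfloor\}-i\right]=\tfrac14n^2t\log(1/t)+O(n^2t+n).$$
Indeed, the terms with $i\le nt^{1/2}$ and the truncation at $n$ contribute $O(n^2t)$. For larger $i$ we have $(i^2+n^2t)^{1/2}-i=n^2t/(2i)+O(n^4t^2/i^3)$.

Thus $N\asymp n^2r\log(1/r)$, and the retained distances divided by $r$ are asymptotically uniform on $[0,1]$. It follows that $\bar d/M\to1/3$ and $v/M^2\to4/45$. Uniformly over retained pairs,
$$b_{ij}=\tfrac94-\tfrac{15}4\,d_{ij}/M+o(1).$$

Fix a small $\eta>0$. Uniformly in $i\le\eta nr^{1/2}$, a Riemann sum gives
$$\sum_jb_{ij}=nr^{1/2}\left\{\int_0^1\left(\tfrac94-\tfrac{15}4s^4\right)ds+O(\eta)+o(1)\right\}\ge nr^{1/2},$$
since the integral is $3/2$. The matrix of (3) has $D_{ii}=\sum_jb_{ij}/(2N)$. By (7), the variance is at least $c(nr^{1/2})^3/N^2$, which is the asserted bound. ∎

**2. Proof of Theorem 1.** Let $\nu(t)$ count the ordered pairs $(i,j)$, including those with $i=j$, such that $\|x_i-x_j\|\le t$. Tile $\mathbb R^d$ by congruent cubes of diameter $t/2$, and let $n_q$ be the number of design points in cube $q$. Each cube is within distance $t$ of a bounded number of others. Using $2n_qn_{q'}\le n_q^2+n_{q'}^2$, we obtain

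$$\sum_qn_q^2\le\nu(t/2)\le\nu(t)\le C\sum_qn_q^2. \tag{8}$$

Take $t=M^{1/2}$. At most $CM^{-d/2}$ cubes are occupied, so $\nu(t)\ge cn^2M^{d/2}$ by the Cauchy–Schwarz inequality. Since $d\le7$, we have $nM^{d/2}\to\infty$. As $2N=\nu(t)-n$, it follows that
$$N\ge cn^2M^{d/2},\qquad N/n\to\infty,$$
uniformly over designs. The largest number $\Delta$ of retained pairs containing a given index satisfies $\Delta\le C\max_q n_q\le CN^{1/2}$.

We next bound the weights. Suppose that $\bar d>0$. At least half of the retained pairs have $d_{ij}\le2\bar d$. By (8) with $t=(2\bar d)^{1/2}$, at least $cN-n/2$ pairs have $d_{ij}\le\bar d/2$. These pairs are retained, so $v\ge c\bar d^2$ for large $n$. Hence
$$N^{-1}\sum b_{ij}=1,\qquad N^{-1}\sum b_{ij}^2=1+\bar d^2/v\le C.$$
If $\bar d=0$, both averages equal one.

For $g\in\mathcal G_1$, each retained pair has $|Es_{ij}-\sigma^2|\le CM$ and $\mathrm{var}(s_{ij})\le C$. The bias is therefore $O(M)$. Terms with disjoint indices are independent, so
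$$\mathrm{var}\{\hat\sigma^2(M)\}\le\frac C{N^2}\sum_i\Big(\sum_j|b_{ij}|\Big)^2\le\frac{C\Delta}N\le Cn^{-1}M^{-d/4}.$$
Both $M^2$ and $n^{-1}M^{-d/4}$ equal $n^{-8/(8+d)}$. ∎

## Appendix 2

### *Proof of Theorem 2*

We use Le Cam's two-point method; see Tsybakov (2009, Chapter 2). The design has three blocks. The first holds most of the observations. The second makes a trend imitate error variance. The third adds enough noise to (5) to hide the remaining discrepancy.

**1. The design.** Choose three intervals of equal length $\ell>0$ in $[0,1]$, separated by gaps longer than $r$. Let $K$ be a large perfect square. Each interval carries equally spaced sites labelled $0,\dots,K$. Multiplicities at labels outside this range are zero.

*Block 1* has $K^{7/2}$ observations at each of the sites $1,\dots,K$. The number of its pairs that are $t$ sites apart is $n_t=K^7(K-t)$ for $1\le t\le K$, and $n_0\le K^8$.

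For *Block 2*, put $W=K^4$ and $X_t=n_t/(2t^2)$ for $1\le t\le K$. Consider the map
$$(u_t)_{t=1}^K\longmapsto\Big\{W^{-1}\Big(X_t-\sum_{z\ge1}u_zu_{z+t}\Big)\Big\}_{t=1}^K$$
on the box $0\le u_t\le X_t/W$. On this box $\sum_z u_z\le\pi^2W/12<W$. Since $X_t$ decreases, $\sum_zu_zu_{z+t}\le X_t$. The map thus sends the box into itself, and has a fixed point $u$ by Brouwer's theorem.

Place $w_0=W$ observations at site $0$ and $w_t=\lfloor u_t\rfloor$ at site $t$. The block has at most $2W$ observations. Its number $p_t=\sum_zw_zw_{z+t}$ of pairs $t$ sites apart satisfies

$$0\le X_t-p_t\le W+2\sum_zu_z\le3W,\qquad1\le t\le K. \tag{9}$$

*Block 3* has $v_0=8K^4$ observations at site $0$ and $v_z=K^3$ at each other site.

Let $S_t^{(b)}$ be the sum of squared differences over pairs $t$ sites apart in Block $b$. Then (5) is a function of the vector $S=S^{(1)}+S^{(2)}+S^{(3)}$, indexed by $t=0,\dots,K$.

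**2. The two hypotheses.** Fix an infinitely differentiable $g_*$ that vanishes on the first and third intervals and has slope $1/\ell$ on the second. Put
$$g_1=\gamma g_*,\qquad\delta=\gamma^2/(4K^2),$$
where $\gamma\in(0,1]$ will be a small constant. The constants below do not depend on $\gamma$ or $K$.

Let $P_0$ and $P_1$ be the laws of $S$ under $(g,\sigma^2)=(0,1+\delta)$ and $(g_1,1)$. Let $P'$ be its law when $g=0$, the variance is $1+\delta$ in Block 1, and the variance is $1$ in the other blocks. The models defining $P_0$ and $P'$ differ in $O(K^4)$ observations, each contributing $O(\delta^2)$ to the Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance satisfies

$$\mathrm{TV}(P_0,P')\le CK^2\delta\le C\gamma^2. \tag{10}$$

Generate $P_1$ and $P'$ from the same standard normal variables $Z_i$, and let $\xi$ be the difference between the resulting vectors $S$. Then $\xi_0=-\delta S_0^{(1)}(Z)$, and
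$$\xi_t=(\gamma t/K)^2p_t+2(\gamma t/K)U_t-\delta S_t^{(1)}(Z),\qquad t\ge1.$$
Here $U_t$ is the sum of $Z_j-Z_i$ over pairs in Block 2 with $j$ lying $t$ sites to the right of $i$. Since $w_z\le W$,
$$\mathrm{var}(U_t)=\sum_zw_z(w_{z-t}-w_{z+t})^2\le2Wp_t\le K^{12}/t^2.$$

The variable $S_t^{(1)}(Z)$ has mean $2n_t$. Each of its at most $K^8$ terms shares an observation with $O(K^{7/2})$ others, so its variance is $O(K^{23/2})$. By construction $(\gamma t/K)^2X_t=2\delta n_t$, so (9) gives $|E\xi_t|\le3\gamma^2K^4$ for $t\ge1$. Therefore

$$E\xi_0^2\le C\gamma^2K^{12},\qquad E\xi_t^2\le C\gamma^2K^{10}\quad(1\le t\le K). \tag{11}$$

**3. Hiding the difference.** Let $Q_z$ be the sum of squares about the mean at site $z$ of Block 3. Under $P_1$ and $P'$, the $Q_z$ are independent $\chi^2_{v_z-1}$ variables. They are independent of the site means and of the other blocks. Expanding the squares gives
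$$S^{(3)}=\Gamma Q+(\text{a function of the site means}),$$
where $\Gamma_{0z}=v_z$ and $\Gamma_{tz}=v_{z-t}+v_{z+t}$ for $t\ge1$.

Write $\Gamma=8K^4I+B$ and $V=\mathrm{diag}(v_0,\dots,v_K)$. Then $B_{00}=0$, the other entries in row and column $0$ equal $K^3$, and all remaining entries lie in $[0,2K^3]$. The squared Frobenius norm of $V^{-1/2}BV^{1/2}$ is at most
$$8K^8+K^6/8+4K^8<16K^8.$$
Thus $V^{-1/2}\Gamma V^{1/2}$ has an inverse of norm at most $1/(4K^4)$. For $\zeta=\Gamma^{-1}\xi$, (11) yields
$$E\sum_z\frac{\zeta_z^2}{v_z}\le\frac1{16K^8}\,E\sum_t\frac{\xi_t^2}{v_t}\le C\gamma^2.$$

For $\nu>4$, the $\chi^2_\nu$ density is absolutely continuous on $\mathbb R$ and has Fisher information $1/\{2(\nu-4)\}$ for location. Integrate the derivative of the joint density along a fixed shift $\zeta$ and apply the Cauchy–Schwarz inequality. This gives
$$\mathrm{TV}(Q,Q+\zeta)\le\frac12\Big\{\sum_z\frac{\zeta_z^2}{2(v_z-5)}\Big\}^{1/2}.$$
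Condition on Blocks 1 and 2 and on the site means of Block 3, which fixes $\zeta$, and then average. We obtain $\mathrm{TV}(P_1,P')\le C\gamma$.

In view of (10), we can fix $\gamma$ so small that $g_1\in\mathcal G_k$ and $\mathrm{TV}(P_0,P_1)\le1/2$ for all large $K$. Since $(T-1)^2+(T-1-\delta)^2\ge\delta^2/2$, one of the two risks is at least
$$\delta^2\{1-\mathrm{TV}(P_0,P_1)\}/4\ge cK^{-4}.$$
The design has at least $K^{9/2}$ points. Take $K$ to be the smallest perfect square not below $n^{2/9}$. ∎

## Appendix 3

### *Proof of Theorem 3*

**1. Blocks.** Let $K$ be a large integer, and put
$$R=\lceil K^{1-1/k}\rceil,\qquad H=\{-R,\dots,R\}^d,\qquad\eta=4-d(k-1)/k>0.$$
Then $|H|=O(K^{4-\eta})$, and our assumptions imply $d\le7$. Write $e$ for the indicator of the origin and $|h|$ for the Euclidean length of $h$. For a finitely supported function $w$ on the integer lattice, let $w^\star(h)=\sum_zw(z)w(z+h)$. This is an even function of $h$.

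A *block* is a nonnegative integer function $w$ on $\{-K,\dots,K\}^d$. The number of blocks in our design will be bounded in terms of $d$ and $k$. Fix that many disjoint closed cubes of side $2\ell$ in $[0,1]^d$. Each block receives its own cube, with $w(z)$ observations at displacement $\ell z/K$ from the centre. Let $N_w(h)$ count the ordered pairs $i\ne j$ in the block with $x_i-x_j=\ell h/K$. Then $N_w(h)=w^\star(h)$ for $h\neq0$, and $N_w(0)\le w^\star(0)$.

Take any estimator (4). We may assume that $a$ is even. Put
$$\rho^2=\sup_{g\in\mathcal G_k}\mathrm{MSE}(\hat\sigma_a^2),\qquad\langle F\rangle=\sum_ha(\ell h/K)F(h).$$
Call $F$ *negligible* if $|\langle F\rangle|\le CK^2\rho$, with $C$ independent of $K$ and $a$. A linear combination of boundedly many negligible functions, with bounded coefficients, is negligible. We shall choose the blocks so that every $N_w$ is negligible. Three lemmas are needed.

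**Lemma 1.** *Summing over all blocks,*

$$\sum_w\langle N_w\rangle=1+O(\rho). \tag{12}$$

*Moreover, for any block $w$ of the design, the following functions are negligible:*

*(a) $N_w$, if the block has $O(K^4)$ observations;*

*(b) $h_l^2N_w(h)$, for $1\le l\le d$;*

*(c) any $F$ that vanishes where $N_w$ does and satisfies $\sum_hF(h)^2/N_w(h)=O(K^4)$;*

*(d) $\{1-\chi(h/R)\}N_w(h)$, if $\chi$ is smooth and supported in $[-1,1]^d$, $\chi(0)=1$, and each derivative of $\chi$ is bounded uniformly in $K$.*

*Proof.* Write $\hat\sigma_a^2=\mathbf y^T\mathbf D\mathbf y$, where $D_{ij}=-a(x_i-x_j)$ for $i\ne j$ and each row sums to zero. We identify a function with its vector of values at the design points. The expectation of the estimator is $\sigma^2\mathrm{tr}(\mathbf D)+g^T\mathbf Dg$. Comparing the biases at $0$ and at $g$, and using (7), gives

$$\mathrm{tr}(\mathbf D)=1+O(\rho),\qquad\mathrm{tr}(\mathbf D^2)\le C\rho^2,\qquad|f^T\mathbf Dg|\le C\rho\|f\|_k\|g\|_k. \tag{13}$$

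The last bound follows from the case $f=g$ by polarization.

Let $\psi$ be a fixed smooth function equal to one on the cube of $w$ and zero on the other cubes. Let $I$ be the index set of the block. Then

$$\langle N_w\rangle=\sum_{i\in I}D_{ii}-\psi^T\mathbf D\psi=\sum_{i\in I}D_{ii}+O(\rho). \tag{14}$$

Summing over blocks proves (12). Part (a) follows from $|\sum_{i\in I}D_{ii}|\le C|I|^{1/2}\rho$.

For (b), let $f$ be the $l$th coordinate function. Then
$$-(\ell/K)^2\langle h_l^2N_w\rangle=\sum_{i,j\in I}D_{ij}\{f(x_i)-f(x_j)\}^2=2(\psi f^2)^T\mathbf D\psi-2(\psi f)^T\mathbf D(\psi f),$$
which is $O(\rho)$ by (13).

Part (c) follows from the Cauchy–Schwarz inequality, since $\sum_ha(\ell h/K)^2N_w(h)\le\mathrm{tr}(\mathbf D^2)$.

For (d), put $\lambda=K/(\ell R)=O(K^{1/k})$. By (14),
$$\langle\{1-\chi(\cdot/R)\}N_w\rangle=\sum_{i,j\in I}D_{ij}\chi\{\lambda(x_i-x_j)\}+O(\rho).$$
Write $\chi(s)=\int\hat\chi(\omega)\exp(\mathrm i\omega^Ts)\,d\omega$. The double sum equals
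$$\int\hat\chi(\omega)\,(f_\omega^T\mathbf Df_\omega+g_\omega^T\mathbf Dg_\omega)\,d\omega,$$
where $f_\omega(x)=\psi(x)\cos(\lambda\omega^Tx)$ and $g_\omega(x)=\psi(x)\sin(\lambda\omega^Tx)$. Both $\|f_\omega\|_k^2$ and $\|g_\omega\|_k^2$ are at most $CK^2(1+|\omega|)^{2k}$. The function $\hat\chi$ decays faster than any power, uniformly in $K$, so (13) completes the proof. ∎

The next lemma uses randomized rounding (Raghavan and Thompson 1987).

**Lemma 2.** *Let $f\ge0$ be a real function on $\{-K,\dots,K\}^d$ with $\sum f^2=O(K^8)$. There is a block $w$ with $\lfloor f\rfloor\le w\le\lceil f\rceil$ such that $N_w(0)=O(K^8)$ and*
$$\Big|\sum w-\sum f\Big|+\max_{h\ne0}|N_w(h)-f^\star(h)|=O(K^4\log K).$$

*Proof.* Round the values independently, with $Ew(z)=f(z)$. Then $EN_w(h)=f^\star(h)$ for $h\ne0$. Changing one rounded value changes $N_w(h)$ by at most $c_z=f(z+h)+f(z-h)+2$, and $\sum c_z^2=O(K^8+K^d)=O(K^8)$.

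By the inequality of McDiarmid (1989), a function of independent variables with such bounds deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum c_z^2)$. The inequality also applies to $\sum w$, with $c_z=1$. Take $t=K^4\log K$ and a union bound over the $O(K^d)$ lags. Finally, $N_w(0)\le\sum(f+1)^2=O(K^8)$. ∎

The rounding errors can be removed by adding small blocks.

**Lemma 3.** *Let $F$ be even and supported in $H$. Suppose that $|F(0)|\le CK^8$ and that $|F(h)|\le C|h|^2K^4\log K$ for $h\ne0$. There is a family of blocks, each with $O(K^4)$ observations, such that $F$ is negligible whenever the design contains them. Their number is bounded in terms of $d$ and $k$.*

*Proof.* Put $X(h)=\lfloor F(h)/(2|h|^2)\rfloor$ for $h\ne0$, and $X(0)=0$. Let $b=\lceil K^{\eta/2}\rceil$, and let $q_*\le8/\eta$ be the largest integer with $b^{q_*}\le K^4$. Expand the positive and negative parts of $X$ in base $b$, leaving the top digit unrestricted:
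$$X=\sum_{q=0}^{q_*}b^q(u_q^+-u_q^-).$$
Each digit function $u=u_q^\pm$ is nonnegative, integer valued, even, supported in $H\setminus\{0\}$, and at most $Cb\log K$. Hence $\sum u\le C|H|\,b\log K=O(K^4)$.

For each digit function include the two blocks $u$ and $b^qe+u$. For $h\ne0$,
$$N_{b^qe+u}(h)-N_u(h)=2b^qu(h).$$
Lemma 1(b), summed over $l$, now shows that $2|h|^2X(h)$ is negligible.

On $H\setminus\{0\}$ the remainder $F(h)-2|h|^2X(h)$ is $O(K^2)$. Include the block $K^4e+1_H$, which has at least $K^4$ pairs at each of these lags. Since $|H|=O(K^4)$, Lemma 1(c) shows that this part of the remainder is negligible. Finally, include the block $K^4e$. The function $F(0)e$ is a bounded multiple of $N_{K^4e}$, so it is negligible by Lemma 1(a). ∎

**2. The main blocks.** Fix a nonzero smooth function $\phi\ge0$ with compact support in $(0,1)$. For a positive integer $L$, define
$$\phi_L(z)=L^{-1/2}\phi(z/L),\qquad A_L(s)=L^{-1}\sum_{z\in\mathbb Z}\phi(z/L)\,\phi(z/L+s).$$
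Then $\phi_L^\star(t)=A_L(t/L)$ for integer $t$. The functions $A_L$ are supported in $(-1,1)$, each of their derivatives is bounded uniformly in $L$, and $A_L(0)\to\int\phi^2>0$.

Define four nonnegative functions on $\mathbb Z$, all supported in $\{0,\dots,R\}$:
$$P_0=\phi_R,\qquad P_1=A_R(0)^{1/2}e,\qquad P_2(t)=t^{-2}P_0^\star(t)\,1_{\{t\ge1\}},\qquad P_3=e+P_2.$$
All four have bounded sums of squares, and the last three have bounded sums. For $t\ne0$ we have $P_3^\star(t)-P_2^\star(t)=P_2(|t|)$. Hence, for every integer $t$,

$$P_0^\star(t)=P_1^\star(t)+t^2\{P_3^\star(t)-P_2^\star(t)\}. \tag{15}$$

This is the cancellation described in Section 2·1.

Apply Lemma 2 to the functions
$$f_*(z)=K^4\prod_{l=1}^d\phi_K(z_l),\qquad f_\alpha(z)=K^4\prod_{l=1}^dP_{\alpha_l}(z_l),\quad\alpha\in\{0,1,2,3\}^d.$$
Include the resulting blocks in the design, and write $N_*$ and $N_\alpha$ for their pair counts. The number of observations in the first block is of order $K^{4+d/2}$.

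If $\alpha$ has a zero coordinate, let $l$ be the first one, and let $\alpha[j]$ be $\alpha$ with that coordinate replaced by $j$. Define

$$F_\alpha(h)=N_\alpha(h)-N_{\alpha[1]}(h)-h_l^2\{N_{\alpha[3]}(h)-N_{\alpha[2]}(h)\}. \tag{16}$$

By (15), this expression vanishes if each $N_\beta$ is replaced by $f_\beta^\star$. By Lemma 2, $F_\alpha$ therefore satisfies the assumptions of Lemma 3.

Next put $\theta=\{A_K(0)/A_R(0)\}^d$, which tends to one, and
$$\chi(s)=\theta\prod_{l=1}^d\frac{A_R(s_l)}{A_K(s_lR/K)},\qquad s\in[-1,1]^d,$$
with $\chi=0$ elsewhere. Since $R/K\to0$, the denominators are bounded away from zero, and $\chi$ satisfies the assumptions of Lemma 1(d). For integer vectors $h$, the function $\chi(h/R)$ is even and $\chi(h/R)f_*^\star(h)=\theta f_{\mathbf 0}^\star(h)$, where $\mathbf 0=(0,\dots,0)$. Consequently

$$F_*(h)=\chi(h/R)N_*(h)-\theta N_{\mathbf 0}(h) \tag{17}$$

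also satisfies the assumptions of Lemma 3.

Complete the design by adding the blocks that Lemma 3 supplies for $F_*$ and for each $F_\alpha$. The total number of blocks is bounded in terms of $d$ and $k$, as required. The design does not depend on $a$.

**3. Completion of the proof.** Every block supplied by Lemma 3 has a negligible pair count, by Lemma 1(a).

We show that every $N_\alpha$ is negligible by induction on the number of zero coordinates of $\alpha$. If there are none, the block has at most $CK^4+(R+1)^d=O(K^4)$ observations, and Lemma 1(a) applies. Otherwise we use (16). The function $F_\alpha$ is negligible by Lemma 3, $N_{\alpha[1]}$ by the induction hypothesis, and the terms containing $h_l^2$ by Lemma 1(b).

By (17), $\chi(h/R)N_*(h)$ is negligible. Lemma 1(d) then shows that $N_*$ is negligible.

Every term on the left of (12) is now $O(K^2\rho)$. Hence $1\le CK^2\rho$, that is, $\rho^2\ge cK^{-4}$. Take $K=\lceil C_0n^{2/(8+d)}\rceil$, with $C_0$ large enough that the design has at least $n$ points. Then $\rho^2\ge cn^{-8/(8+d)}$ for every $a$. ∎
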